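# Exact Full Sharing with GenAI: A Threshold Theorem, Faster Algorithms, and Query Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Keinan and Ben-Porat, a platform pays a fraction of its GenAI revenue to $n$ creators, who choose both the quality of their content and whether to share it. For strongly convex costs, their algorithm finds a near-optimal fraction that induces an *approximate* full-sharing equilibrium, in time quadratic in $1/\varepsilon$. We prove that the fractions inducing an *exact* full-sharing equilibrium form an interval $[\rho^\star,1]$. We then find such a fraction with at least $1-\varepsilon$ times the optimal revenue, without assuming strong convexity. With unit-cost real arithmetic and cost queries, this takes deterministic time $\tilde O(n/\varepsilon+\kappa\sqrt{n/\varepsilon})$ or randomized time $\tilde O(n+\sqrt n/\varepsilon+\kappa\sqrt{n/\varepsilon})$. Here $\kappa$ measures how slowly marginal costs grow, and the scale of the instance enters only through logarithms. For bounded $\kappa$, we prove that both bounds are optimal up to logarithmic factors. For power costs with fixed parameters, the running time drops from $O(n^5/\varepsilon^2)$ to $O(n\log^2(n/\varepsilon))$.

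## 1 Introduction

A platform that trains Generative AI (GenAI) on its creators' work asks those creators to strengthen a competitor. If they can refuse, the platform must pay for their consent. The payment also changes how much they produce, and hence how much there is to earn.

Keinan and Ben-Porat [10] formalize this tradeoff as a Stackelberg game. The platform announces the fraction $\rho$ of GenAI revenue that it will redistribute, and the creators then choose qualities and sharing levels. The platform seeks the most profitable $\rho$ that induces a *full-sharing equilibrium* (FSE). Let $\mathrm{OPT}$ be the resulting revenue.

Their main theorem [10, Theorem 8] treats a relaxation of this problem. For strongly convex costs, it finds in time $O(A^2B/\varepsilon^2)$ a parameter that induces an $\varepsilon$-FSE and earns at least $\mathrm{OPT}-\varepsilon$. The constants $A,B$ depend on the instance, and for power costs the bound is $O(n^5/\varepsilon^2)$ [10, Proposition 9]. The returned parameter is not guaranteed to admit an FSE. This leaves a question: *Can the platform guarantee that every creator is willing to share, and how much computation does near-optimal revenue require?*

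### 1.1 Our Contribution

Our first contribution is structural. An FSE exists if and only if $\rho$ is at least a threshold $\rho^\star$ (Theorem 4). The earlier general result was a sufficient condition [10, Theorem 5].

Our second contribution is algorithmic. Let $\kappa$ be a factor by which a creator can scale up its equilibrium quality so that its marginal cost grows at least $(1+\alpha)^2$-fold, where $\alpha$ is the efficiency of the GenAI. Every instance has a finite $\kappa$. For fixed $\alpha$, it is constant for power costs with a fixed exponent, and for costs whose second derivatives lie between two positive constants.

**Theorem 1** (Informal version of Theorems 5 and 7). *Given query access to the costs and bounds on $\kappa$ and on the scale of the instance, one can find a parameter that induces an exact FSE and earns at least $(1-\varepsilon)\mathrm{OPT}$. For bounded $\kappa$, the worst-case complexity of this task is $\tilde\Theta(n/\varepsilon)$ for deterministic algorithms and $\tilde\Theta(n+\sqrt n/\varepsilon)$ for randomized ones. For general $\kappa$, the upper bounds have an additional term $\tilde O(\kappa\sqrt{n/\varepsilon})$.*

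For power costs with a common exponent, we express the optimum in terms of $\rho^\star$ and obtain polylogarithmic dependence on $1/\varepsilon$ (Proposition 6). If an approximate FSE suffices, the dependence on $\kappa$ can be removed (Proposition 8).

### 1.2 Related Work

The closest work is [10], which builds on the competition model of Yao et al. [17]. We use its model and its result that the equilibrium under enforced sharing is unique. Later papers study compensation and creator incentives in different models [3, 12, 14]. We know of no earlier improvement to [10, Theorem 8].

Several of our tools are established. Describing a contest through shares of an aggregate is standard [4], and He et al. [7] compute Tullock equilibria by bisection on that aggregate. Our monotonicity arguments follow the ideas of monotone comparative statics [15], which have been developed for aggregative games in [1]. Making a function concave on small cells by subtracting a quadratic is the idea behind the $\alpha$BB method [2]. Geometric grids on the retained share are used in contract design [5]. Our randomized algorithm relies on uniform convergence [16] and partition trees [13], and sampling has a long history in range searching [6].

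Our lower bounds hide a perturbation in a flat revenue curve, a device from the pricing literature [8, 9, 11]. Here the queries are noiseless and the perturbation is spread over $n$ creators.

## 2 Model

We recall the model of [10].

**Creators.** Each of $n\ge2$ creators picks a quality $x_i\ge0$ and a sharing level $s_i\in[0,1]$. The cost $c_i$ is nondecreasing, strictly convex, and twice differentiable on $(0,\infty)$. It satisfies $c_i(0)=0$, $c_i'(0^+)=0$, and $c_i'(x)\to\infty$ as $x\to\infty$.

**Traffic and GenAI.** Write $\|\mathbf x\|=\sum_i x_i$. Traffic is $T=\mu\|\mathbf x\|^\gamma$, with $\mu>0$ and $\gamma\in[0,1]$. The GenAI has quality $Q_{\rm AI}=\alpha\,\mathbf x^\top\mathbf s$, with $\alpha>0$.

**Revenue and utilities.** Under the proportional rule with parameter $\rho\in[0,1]$,
$$U_i=T\,\frac{x_i(1+\alpha\rho s_i)}{\|\mathbf x\|+Q_{\rm AI}}-c_i(x_i),\qquad U_P=(1-\rho)\,T\,\frac{Q_{\rm AI}}{\|\mathbf x\|+Q_{\rm AI}}.$$
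All payoffs are zero at $\mathbf x=0$. Dividing costs and payoffs by $\mu$, we assume $\mu=1$. Throughout,
$$b=1-\gamma,\qquad k=k(\rho)=\frac{1+\alpha\rho}{1+\alpha}.$$

### 2.1 Solution Concepts

An *FSE* is a pure Nash equilibrium with $\mathbf s=\mathbf 1$. An *enforced sharing equilibrium* (ESE) is a pure equilibrium of the game in which $\mathbf s=\mathbf 1$ is imposed.

Every $\rho$ has a unique ESE $\mathcal X(\rho)$, and its entries are positive [10, Lemma 3 and its proof]. When $\rho$ is clear, we write
$$x_i=\mathcal X_i(\rho),\qquad X=X(\rho)=\|\mathcal X(\rho)\|,\qquad y_i=X-x_i,\qquad q_i=x_i/X.$$
By concavity, the ESE is characterized by the first-order conditions
$$c_i'(x_i)=kX^{-b}(1-bq_i),\qquad i\in[n].\tag{1}$$
We call $\rho$ *feasible* if $(\mathcal X(\rho),\mathbf 1)$ is an FSE.

### 2.2 Instance Parameters

The *scale* is a number $\Lambda\ge\max\{n,1+\alpha,1+1/\alpha\}$ such that $c_i(\Lambda)\ge\Lambda$ and $\mathcal X_i(\rho)\ge1/\Lambda$ for all $i,\rho$.

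When the others share, a creator of quality $x$ has revenue at most $x^\gamma$ (see Section 3). Qualities above $\Lambda$ therefore give negative utility. In particular, $x_i\in[1/\Lambda,\Lambda]$ and $X\le\Lambda^2$.

The *growth parameter* is a number $\kappa\ge1$ such that
$$c_i'(\kappa\mathcal X_i(\rho))\ge(1+\alpha)^2c_i'(\mathcal X_i(\rho))\qquad\text{for all } i,\rho.$$

Both parameters exist. Choose $H\ge1$ with $c_i(H)\ge H$ for all $i$, so that $x_i\le H$. By (1), a creator with $q_i\le1/2$ has $c_i'(x_i)\ge1/(2(1+\alpha)nH)$. A creator with $q_i>1/2$ produces more than any other. This gives $\Lambda$, and then $c_i'\to\infty$ gives $\kappa$.

The same argument gives $\Lambda=n^{O(1)}$ in the following two cases, when all parameters other than $n$ are fixed.

- If $0<\beta_1\le c_i''\le\beta_2$, one may take $\kappa=(1+\alpha)^2\beta_2/\beta_1$.
- If $c_i(x)=a_ix^\theta$ with $\theta>1$ and $0<a_{\min}\le a_i\le a_{\max}$, one may take $\kappa=(1+\alpha)^{2/(\theta-1)}$.

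## 3 FSE Analysis

This section determines the shape of the feasible set. Complete proofs of all results appear in the appendices.

Suppose the other creators share and produce $y>0$ in total. A creator's revenue is linear-fractional in its sharing level, so only the levels $0$ and $1$ matter, as in [10, Lemma 2]. Define
$$\psi(x,y)=x(x+y)^{-b},\qquad \omega(x,y)=\frac{x+y}{x+(1+\alpha)y},\qquad R=\omega\psi.$$
At quality $x$, sharing earns $k\psi$ and withholding earns $R$. Both are at most $x^\gamma$. Moreover,
$$\omega(x,y)\le k\iff x\le t_\rho y,\qquad\text{where } t_\rho=\frac{(1+\alpha)\rho}{1-\rho}\text{ and } t_1=\infty.\tag{2}$$
The best utilities from sharing and from withholding, and the gain from withholding, are
$$S_i(k,y)=\max_{x\ge0}\{k\psi(x,y)-c_i(x)\},\qquad D_i(y)=\max_{x\ge0}\{R(x,y)-c_i(x)\},$$
$$\phi_i(k,y)=\big(D_i(y)-S_i(k,y)\big)_+ .$$
Thus $\rho$ is feasible exactly when $\phi_i(k,y_i)=0$ for every $i$.

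### 3.1 Monotonicity of Qualities and Deviations

For identical power costs, total quality increases with $\rho$ [10, Proposition 7]. This holds for each creator separately, and for all costs in the model.

**Lemma 2.** *Each $\mathcal X_i(\rho)$ is continuous and strictly increasing in $\rho$.*

Raising $\rho$ therefore gives a creator both a better rate and stronger rivals. The next lemma shows that both changes favor sharing.

**Lemma 3.** *The normalized gain $\phi_i(k,y)/y^\gamma$ is nonincreasing in $k$ and in $y$.*

The idea is to measure quality in units of $y$. Normalized revenues then do not depend on $y$, while normalized marginal costs increase with $y$. This discourages high qualities, and by (2) only high qualities benefit from withholding.

### 3.2 Existence of FSE

**Theorem 4.** *There is $\rho^\star\in(0,1-\Lambda^{-3}]$ such that $\rho$ induces an FSE if and only if $\rho\in[\rho^\star,1]$.*

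## 4 The Platform's Revenue Maximization Problem

### 4.1 Formulation

At the ESE, the platform earns
$$\Pi(\rho)=(1-k)X(\rho)^\gamma=\frac{\alpha}{1+\alpha}(1-\rho)X(\rho)^\gamma.$$
By Lemma 2 and Theorem 4, the optimum is attained and equals $\mathrm{OPT}=\max_{\rho\in[\rho^\star,1]}\Pi(\rho)$.

An algorithm receives $n,\alpha,\gamma,\Lambda,\kappa,\varepsilon$. A *query* $(i,x)$ returns $c_i(x)$ and $c_i'(x)$. Queries, real arithmetic, comparisons, elementary functions, and uniform random draws take unit time. We set $L=\ln(\kappa\Lambda/\varepsilon)$, and $\tilde O$ hides only absolute constants and powers of $L$.

### 4.2 Algorithm

Let $\eta=\varepsilon/8$ and $\rho_j=1-(1-\eta)^j$. Let $m$ be the first index with $1-\rho_m\le\Lambda^{-5}$, so $m=O(\eta^{-1}\log\Lambda)$.

The subroutine $\mathrm{Test}(j)$ returns one of two statements: "$\rho_j$ is infeasible" or "$\rho_{j+1}$ is feasible". The statement it returns is always true (Lemma 11).

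> **Algorithm 1.**
>
> 1. Set $lo=0$ and $hi=m-1$.
> 2. While $hi-lo>1$, run $\mathrm{Test}(j)$ for $j=\lfloor(lo+hi)/2\rfloor$. Set $lo=j$ if it reports infeasibility, and $hi=j$ otherwise.
> 3. Set $j_0=hi+1$.
> 4. Compute estimates $Z_0,\dots,Z_m$ with $|\gamma\ln(Z_j/X(\rho_j))|\le3\eta$ (Lemma 13).
> 5. Return the $\rho_j$ that maximizes $(1-\rho_j)Z_j^\gamma$ over $j_0\le j\le m$.

**Theorem 5.** *Fix any instance of the model in Section 2 and any $\varepsilon\in(0,1)$. The output $\hat\rho$ of Algorithm 1 always induces an exact FSE. Moreover:*

1. *A deterministic implementation guarantees $\Pi(\hat\rho)\ge(1-\varepsilon)\mathrm{OPT}$ in time $\tilde O\big(n/\varepsilon+\kappa\sqrt{n/\varepsilon}\big)$.*
2. *A randomized implementation guarantees this with probability at least $1-\varepsilon$, in time $\tilde O\big(n+\sqrt n/\varepsilon+\kappa\sqrt{n/\varepsilon}\big)$.*

Since $\mathrm{OPT}\le X(1)^\gamma$, rescaling $\varepsilon$ recovers the additive guarantee of [10]. On each fixed instance, Theorem 5 thus replaces $O(\varepsilon^{-2})$ by $\tilde O(\varepsilon^{-1})$ and removes the equilibrium error.

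### 4.3 Proof Sketch of Theorem 5

**Step 1: Computing an ESE.** As a function of $\ln X$, each creator's share has slope controlled independently of its cost function. Nested bisection therefore computes an ESE to high precision in near-linear time.

**Step 2: Certifying exact feasibility.** If the gain from withholding at $\rho_j$ is small, the extra payment at $\rho_{j+1}$ covers it. By Lemma 3, the rivals' reaction to that payment cannot restore the gain.

**Step 3: Revenue approximation.** By Lemma 2, rounding $\rho$ upward never reduces traffic. Each grid step thus loses a factor of at most $1-\eta$, and no Lipschitz bound on $\mathcal X$ is needed.

**Step 4: Avoiding most ESE computations.** We split the grid into blocks on which $X$ changes by a factor $1+O(\eta\sqrt n)$. Within a block, the aggregate form of (1) involves only the probability of a halfplane under one fixed planar distribution. A single sample of $\tilde O(n)$ points serves the whole block, and each halfplane is counted in time $\tilde O(\sqrt n)$.

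### 4.4 Refinements for Power Cost Functions

**Proposition 6.** *Let $c_i(x)=a_ix^\theta$ with $a_i>0$ and $\theta>1$, and put $\rho_c=\frac{\alpha\gamma+\gamma-\theta}{\alpha\theta}$. The unique optimal parameter is $\max\{\rho^\star,\rho_c\}$. A feasible parameter with revenue at least $(1-\varepsilon)\mathrm{OPT}$ can be found deterministically in time $O(nL^2)$.*

For fixed $\mu,\alpha,\gamma,\theta,a_{\min},a_{\max}$, this is $O(n\log^2(n/\varepsilon))$. The same bound holds for additive error, because $\mathrm{OPT}=O(n)$.

The value $\rho_c$ comes from [10, Proposition 10]. There it is shown to give a $(2\alpha+2)^{-\gamma/(\theta-\gamma)}$-approximation when it is positive and $n,\mu$ are large. Proposition 6 shows that it is exactly optimal whenever it is feasible.

## 5 Lower Bounds

General costs do not allow the polylogarithmic dependence of Proposition 6.

**Theorem 7.** *Let $n\ge10$ and $0<\varepsilon\le10^{-4}$. Consider instances with $\mu=\gamma=1$, $\alpha=3$, $\kappa=91$, and $\Lambda=800n$. Finding a feasible $\hat\rho$ with $\Pi(\hat\rho)\ge(1-\varepsilon)\mathrm{OPT}$ requires, in the worst case,*

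1. *$\Omega(n/\varepsilon)$ queries for a deterministic algorithm;*
2. *$\Omega(n+\sqrt n/\varepsilon)$ queries for a randomized algorithm with success probability $2/3$.*

*The first bound holds even if $1/17\le c_i''\le1/3$ and the output need not be feasible. So does the second, when $\varepsilon\sqrt n$ is below a small absolute constant.*

Both parts of Theorem 5 are therefore optimal up to logarithmic factors for every fixed $\kappa\ge91$. The exponent of $1/\varepsilon$ is also optimal for the relaxed, strongly convex problem of [10].

## 6 Extensions

The parameter $\kappa$ is used only to certify exact feasibility. For approximate equilibria, the costs affect the running time only through $\log\Lambda$.

**Proposition 8.** *Suppose feasibility is relaxed to the requirement that no creator can gain more than $\varepsilon$ times the total traffic by deviating from $(\mathcal X(\hat\rho),\mathbf 1)$. Then Theorem 5 holds with $n\sqrt{(1+\alpha)/\varepsilon}$ in place of $\kappa\sqrt{n/\varepsilon}$, and with $L=\ln(\Lambda/\varepsilon)$.*

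## 7 Discussion and Future Work

Full sharing is governed by a single threshold. The platform can stay above that threshold while losing an arbitrarily small fraction of its revenue, and for bounded $\kappa$ we determined the complexity of doing so up to logarithmic factors.

Two questions remain open. First, we have not determined the optimal dependence on large $\kappa$ for exact feasibility. Second, our proofs use the linear GenAI quality of the baseline model. They do not cover the diminishing-returns extension in [10], where the homogeneity behind Lemma 3 fails.

## A Omitted Proofs from Section 3

**Proof of Lemma 2.** Let $\rho<\bar\rho$, and use bars for quantities at $\bar\rho$.

Some creator $j$ has $\bar q_j\le q_j$. Write its condition (1) as $X^bc_j'(q_jX)=k(1-bq_j)$. Passing to $\bar\rho$ strictly increases the right side. If $\bar X\le X$, it does not increase the left side. Hence $\bar X>X$.

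Put $p=kX^{-b}$. Some creator $j$ has $\bar q_j\ge q_j$, and therefore $\bar x_j>x_j$. By (1), $\bar p(1-b\bar q_j)>p(1-bq_j)$, so $\bar p>p$.

Now suppose $\bar x_i\le x_i$ for some $i$. Then $\bar q_i<q_i$, and
$$c_i'(\bar x_i)=\bar p(1-b\bar q_i)>p(1-bq_i)=c_i'(x_i),$$
a contradiction.

For continuity, note that $\mathcal X$ takes values in the compact set $[1/\Lambda,\Lambda]^n$. Along any sequence of parameters converging to $\rho$, every limit point of the ESEs satisfies (1) at $\rho$. By uniqueness, it equals $\mathcal X(\rho)$. ∎

**Proof of Lemma 3.** Monotonicity in $k$ is immediate. For monotonicity in $y$, substitute $x=ty$ and divide by $y^\gamma$. The sharing and withholding utilities become
$$u_y(t)=k\psi(t,1)-C_y(t),\qquad w_y(t)=R(t,1)-C_y(t),\qquad C_y(t)=y^{-\gamma}c_i(ty).$$
The derivative $C_y'(t)=y^bc_i'(ty)$ is nondecreasing in $y$.

Fix $\bar y>y$. Let $r$ maximize $u_y$, and let $t$ maximize $w_{\bar y}$. If $t\ge r$, then $C_{\bar y}(t)-C_{\bar y}(r)\ge C_y(t)-C_y(r)$. Hence
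$$\max w_{\bar y}-\max u_{\bar y}\le w_{\bar y}(t)-u_{\bar y}(r)\le w_y(t)-u_y(r)\le\phi_i(k,y)/y^\gamma.$$
If $t<r$, we use that $\omega(\cdot,1)$ and $\psi(\cdot,1)$ are increasing:
$$\max w_{\bar y}-\max u_{\bar y}\le(\omega(t,1)-k)\psi(t,1)\le(\omega(r,1)-k)_+\psi(r,1)=\big(w_y(r)-u_y(r)\big)_+.$$
The last term is again at most $\phi_i(k,y)/y^\gamma$. ∎

**Proof of Theorem 4.** By Lemma 2, both $k$ and every $y_i$ increase with $\rho$. By Lemma 3, the feasible set is therefore upward closed.

The maxima defining $S_i$ and $D_i$ may be taken over $[0,\Lambda]$, so $\phi_i$ is continuous. Since $\mathcal X$ is continuous, the feasible set is closed.

By (2), feasibility requires $x_i\le t_\rho y_i$, which fails at $\rho=0$. At $\rho=1-\Lambda^{-3}$ we have $t_\rho y_i\ge(\Lambda^3-1)/\Lambda\ge\Lambda$. Sharing is then weakly better than withholding at every quality in $[0,\Lambda]$, so this parameter is feasible. ∎

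## B Omitted Proofs from Section 4

### B.1 Computing an ESE

Fix $\rho$. For a conjectured total quality $Z>0$, let $\xi_i(Z)$ be the unique positive root of $c_i'(x)=kZ^{-b}(1-bx/Z)$. Then $\xi_i(X)=x_i$, and for $u\ge0$,
$$u\le\xi_i(Z)\iff c_i'(u)\le kZ^{-b}(1-bu/Z).\tag{3}$$

**Lemma 9.** *Given $\rho$ and $\delta\in(0,1)$, one can deterministically compute $\tilde{\mathbf x}$ with $e^{-\delta}x_i\le\tilde x_i\le x_i$ for all $i$, in time $O(n\log^2(\Lambda/\delta))$.*

**Proof.** Let $f_i(v)=e^{-v}\xi_i(e^v)$, $F=\sum_if_i$, and $v^*=\ln X$. Then $f_i(v^*)=q_i$ and $F(v^*)=1$.

If $b=0$, then $f_i'=-f_i$. If $b>0$, then $f_i$ is the continuous solution of $e^{bv}c_i'(fe^v)-k(1-bf)=0$. The left side is differentiable and has a positive derivative in $f$. So $f_i$ is differentiable, with
$$-f_i'=\frac{h f_i+kb(1-bf_i)}{h+kb},\qquad h=e^{(1+b)v}c_i''(f_ie^v)\ge0.$$
In both cases, $-f_i'$ is a convex combination of the positive numbers $f_i$ and $1-bf_i$. Thus $f_i$ is decreasing, and
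$$\min\{f_i,1-f_i\}\le-f_i'\le1\qquad\text{whenever } f_i\le1.$$

Put $\sigma=\Lambda^{-3}$ and $\zeta=\sigma\delta/20$. We have $q_i\in[\sigma,1-\sigma]$. For $|v-v^*|\le\sigma/2$, it follows that $f_i(v)\in[\sigma/2,1-\sigma/2]$ and $F'(v)\le-\sigma$. Consequently, $|F(v)-1|\ge\sigma\zeta$ whenever $|v-v^*|\ge\zeta$.

By (3), bisection computes $\min\{f_i(v),2\}$ within $\sigma\zeta/(2n)$ using $O(\log(\Lambda/\delta))$ queries. These estimates give the correct sign of $F(v)-1$ whenever $|v-v^*|\ge\zeta$. An outer bisection on $[-\ln\Lambda,2\ln\Lambda]$ therefore finds $v$ with $|v-v^*|\le2\zeta$.

At this $v$, the estimate of $f_i(v)$ is within $3\zeta$ of $q_i\ge\sigma$. Multiplying it by $e^v$ gives $x_i$ within a factor $e^{\pm\delta/2}$. A further multiplication by $e^{-\delta/2}$ gives $\tilde x_i$. ∎

### B.2 Certifying Feasibility

Below, primes on $R,\psi,\omega$ denote derivatives in $x$.

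**Lemma 10.** *For $x\ge0$ and $y>0$,*
$$\omega\psi'\le R'\le(1+\alpha)\psi',\qquad R''\le\frac{2(1-\omega)(x+y)^{-b}}{x+(1+\alpha)y}.\tag{4}$$
*If $\phi_i(k,y_i)>0$ at the ESE of $\rho$, then every maximizer of $R(\cdot,y_i)-c_i$ lies in $[\max\{t_\rho y_i,x_i\},\kappa x_i]$.*

**Proof.** Both $\psi$ and $\omega$ are nonnegative, increasing, and concave in $x$, with
$$y(x+y)^{-b-1}\le\psi'\le(x+y)^{-b},\qquad \omega'=\frac{\alpha y}{(x+(1+\alpha)y)^2}=\frac{1-\omega}{x+(1+\alpha)y}.$$
Hence $0\le\psi\omega'\le\alpha\psi'$ and $R''\le2\psi'\omega'$. This proves (4).

Let $z$ be a maximizer. Since the gain is positive, (2) gives $z>t_\rho y_i\ge0$, and so $R'(z)=c_i'(z)$. Recall that $k\psi'(x_i)=c_i'(x_i)$ and $k\ge1/(1+\alpha)$. If $z<x_i$, then
$$R'(z)\ge k\psi'(z)\ge c_i'(x_i)>c_i'(z).$$
If $z>\kappa x_i$, then
$$R'(z)\le(1+\alpha)\psi'(x_i)\le(1+\alpha)^2c_i'(x_i)<c_i'(z).$$
Both cases are impossible. ∎

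**Lemma 11.** *For $0\le j<m$, $\mathrm{Test}(j)$ can be implemented deterministically in time $O\big(nL^2+\kappa\sqrt{n/\eta}\,L\big)$ so that its answer is always true.*

**Proof.** Work at $\rho=\rho_j$. Let $\bar k=k(\rho_{j+1})$, so that $\bar k-k=\eta(1-k)$. Apply Lemma 9 with $\delta=\eta/(200\kappa\Lambda^{10})$, and let $\tilde X,\tilde y_i$ be the corresponding sums. Define
$$\tau_i=\tfrac12\eta(1-k)\,\psi(\tilde x_i,\tilde y_i),\qquad J_i=\big[\max\{t_\rho\tilde y_i,\tilde x_i\},\,2\kappa\tilde x_i\big].$$
Since $1-k\ge\Lambda^{-6}$ and $\Lambda^{-3}/2\le\psi(\tilde x_i,\tilde y_i)\le2\psi(x_i,y_i)$,
$$50\kappa\Lambda\delta\le\tau_i\le(\bar k-k)\psi(x_i,y_i).\tag{5}$$
We estimate $\phi_i=\phi_i(k,y_i)$ within $\tau_i/3$. The interval $J_i$ contains the interval of Lemma 10, so restricting withholding deviations to $J_i$ does not change $\phi_i$. If $J_i$ is empty, then $\phi_i=0$ and we use the estimate $0$.

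*Step 1: Rounding errors.* Replacing $y_i$ by $\tilde y_i$ changes $R$ by a factor within $e^{\pm\delta}$. On $J_i$ both values are at most $2\kappa\Lambda$, so they differ by at most $2\kappa\Lambda\delta$.

Next, $\tilde S_i=k\psi(\tilde x_i,\tilde y_i)-c_i(\tilde x_i)$ is within $2\Lambda\delta$ of $S_i(k,y_i)$. Indeed, the revenues differ by at most $\Lambda\delta$, and the costs differ by at most $\delta x_ic_i'(x_i)\le\delta\psi(x_i,y_i)\le\Lambda\delta$. By (5), the rounding errors total at most $\tau_i/12$.

*Step 2: The best withholding deviation.* By (2) and (4), we have $R''(\cdot,\tilde y_i)\le2M$ on $J_i$, where $M=(1-k)\tilde X^{-1-b}$. Split $J_i$ into cells of length at most $\ell=\frac14(\eta\tilde x_i\tilde X)^{1/2}$. On a cell with left endpoint $u$, the function
$$R(x,\tilde y_i)-c_i(x)-M(x-u)^2$$
is concave, and the subtracted quadratic is at most $M\ell^2=\tau_i/8$.

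Its derivative is at most $(1+\alpha)\tilde y_i^{-b}\le2\Lambda^2$. Bisect on the sign of the derivative, and evaluate at the left end of the final interval. This finds the maximum within $\tau_i/8$ using $O(L)$ queries.

Let $\tilde D_i$ be the best value over all cells, and set $\tilde\phi_i=(\tilde D_i-\tilde S_i)_+$. Then
$$|\tilde\phi_i-\phi_i|\le\tau_i/12+\tau_i/8+\tau_i/8=\tau_i/3.$$
By Cauchy–Schwarz, the total number of cells is at most
$$\sum_i\Big(1+8\kappa\sqrt{\tilde x_i/(\eta\tilde X)}\Big)\le n+8\kappa\sqrt{n/\eta}.$$

*Step 3: The answer.* If some $\tilde\phi_i>\tau_i/2$, then $\phi_i>0$, and we report that $\rho_j$ is infeasible. Otherwise $\phi_i\le\tau_i$ for every $i$. By (5),
$$D_i(y_i)\le S_i(k,y_i)+(\bar k-k)\psi(x_i,y_i)=\bar k\psi(x_i,y_i)-c_i(x_i)\le S_i(\bar k,y_i).$$
Thus $\phi_i(\bar k,y_i)=0$. At $\rho_{j+1}$ the rivals produce more than $y_i$, by Lemma 2. By Lemma 3, the gain remains zero, and we report that $\rho_{j+1}$ is feasible. ∎

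### B.3 Estimating the Revenue Curve

The next lemma turns an approximate solution of $\sum_i\xi_i(Z)=Z$ into an estimate of traffic.

**Lemma 12.** *For $\lambda\ge1$, we have $\xi_i(\lambda X)\le\lambda^{1-\gamma/2}x_i$. For $\lambda\in[1/2,1]$, the reverse inequality holds.*

**Proof.** Put $Z=\lambda X$ and $u=\lambda^{1-\gamma/2}x_i$. By (1),
$$kZ^{-b}(1-bu/Z)-c_i'(x_i)=kZ^{-b}\Big[(1-q_i)(1-\lambda^b)+q_i\big(1-\chi(\lambda)\big)\Big],$$
where $\chi(\lambda)=b\lambda^{-\gamma/2}+\gamma\lambda^b$. We have $\chi(1)=1$ and
$$\chi'(\lambda)=b\gamma\lambda^{-1-\gamma/2}\big(\lambda^{1-\gamma/2}-\tfrac12\big)\ge0\qquad\text{for }\lambda\ge\tfrac12.$$
For $\lambda\ge1$ the bracket is therefore nonpositive. This gives $kZ^{-b}(1-bu/Z)\le c_i'(x_i)\le c_i'(u)$, and hence $\xi_i(Z)\le u$. For $\lambda\in[1/2,1]$, the bracket is nonnegative and these inequalities reverse. ∎

We also use two known facts.

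- **Uniform convergence [16].** For any distribution on $\mathbb R^2$ and $\zeta,p\in(0,1/2)$, a sample of $O(\zeta^{-2}\log\frac1{\zeta p})$ independent points suffices for the following. With probability at least $1-p$, the empirical frequency of every halfplane is within $\zeta$ of its probability.
- **Partition trees [13].** A set of $N$ planar points can be preprocessed in time $O(N\log N)$ so that the points in any query halfplane can be counted in time $O(\sqrt N\log^{O(1)}N)$.

**Lemma 13.** *The estimates in line 4 of Algorithm 1 can be computed deterministically in time $\tilde O(n/\eta)$. They can also be computed in time $\tilde O(n+\sqrt n/\eta)$, with all estimates correct with probability at least $1-\eta$.*

**Proof.** For the deterministic claim, apply Lemma 9 at every grid point with $\delta=\eta$. We turn to the randomized claim.

*Step 1: Blocks.* Let $\Delta=\min\{1/4,\eta\sqrt n\}$. Write $\tilde{\mathbf x}^j$ for the output of Lemma 9 at $\rho_j$ with $\delta=\Delta$. We compute it only when needed.

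Starting at an index $a$, binary search finds $a'\ge a$ with $\|\tilde{\mathbf x}^{a'}\|\le e^\Delta\|\tilde{\mathbf x}^a\|$ such that either $a'=m$ or $\|\tilde{\mathbf x}^{a'+1}\|>e^\Delta\|\tilde{\mathbf x}^a\|$. Finding such a crossing does not require the estimates to be monotone. The indices $a,\dots,a'$ form a block, and the next block starts at $a'+1$. Beginning with $a=0$, we obtain $O(\Delta^{-1}\log\Lambda)$ blocks.

Fix a block, and set $l_i=\tilde x_i^a$ and $r_i=e^\Delta\tilde x_i^{a'}$. By Lemma 2, $\mathcal X_i(\rho_j)\in[l_i,r_i]$ throughout the block. Also,
$$\|\mathbf r\|\le e^{2\Delta}\|\mathbf l\|\le(1+3\Delta)\|\mathbf l\|\le2\|\mathbf l\|.$$
Thus $W=\|\mathbf r\|-\|\mathbf l\|$ is at most $3\eta\sqrt n\,\|\mathbf l\|$. If $W=0$, the total quality is known exactly, so assume $W>0$.

*Step 2: Sampling.* Choose $i$ with probability $(r_i-l_i)/W$, choose $u$ uniformly from $[l_i,r_i]$, and form the point $P=(u,c_i'(u))$.

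For $j$ in the block, define $\xi_i$ and $k$ at $\rho_j$. Let $\Phi_j(Z)$ be the sum over $i$ of the projection of $\xi_i(Z)$ onto $[l_i,r_i]$. By (3),
$$\Phi_j(Z)=\|\mathbf l\|+W\cdot\Pr\Big[P\in\big\{(u,v):v\le kZ^{-b}(1-bu/Z)\big\}\Big].$$
The displayed set is a halfplane, and the distribution of $P$ depends on neither $j$ nor $Z$.

Draw $O(nL)$ points, which are almost surely distinct. Define $\hat\Phi_j$ by using empirical frequencies. Apply uniform convergence with $\zeta=1/(3\sqrt n)$ and $p=\eta/(m+1)$, and take a union bound over blocks. With probability at least $1-\eta$, every block satisfies
$$|\hat\Phi_j(Z)-\Phi_j(Z)|\le\eta\|\mathbf l\|\qquad\text{for all its indices } j\text{ and all } Z>0.\tag{6}$$
With a partition tree, each evaluation of $\hat\Phi_j$ takes time $\tilde O(\sqrt n)$.

*Step 3: Solving for total quality.* The function $\hat\Phi_j$ takes values in $[\|\mathbf l\|,\|\mathbf r\|]$. Hence $O(L)$ bisection steps on this interval give $Z^-\le Z^+\le e^\eta Z^-$ with
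$$\hat\Phi_j(Z^-)\ge Z^-,\qquad \hat\Phi_j(Z^+)\le Z^+.$$
Let $X=X(\rho_j)$. Since $x_i\in[l_i,r_i]$, the inequalities of Lemma 12 survive the projection. Summing them gives
$$\Phi_j(Z)/Z\le(Z/X)^{-\gamma/2}\qquad\text{for } Z\ge X,$$
and the reverse inequality for $X/2\le Z\le X$. Note that $Z^\pm\ge\|\mathbf l\|\ge X/2$.

Assume (6). If $Z^-\ge X$, then $(Z^-/X)^\gamma\le(1-\eta)^{-2}\le e^{3\eta}$. If $Z^+\le X$, then $(Z^+/X)^\gamma\ge(1+\eta)^{-2}\ge e^{-2\eta}$. Each conclusion is trivial when its hypothesis fails. So $Z_j=Z^-$ satisfies $|\gamma\ln(Z_j/X)|\le3\eta$.

*Running time.* Each block takes time $\tilde O(n)$ to find, sample, and preprocess. Each grid point takes time $\tilde O(\sqrt n)$. The total is $\tilde O(n/\Delta+m\sqrt n)=\tilde O(n+\sqrt n/\eta)$. ∎

### B.4 Proofs of the Main Results of Section 4

**Proof of Theorem 5.** The search maintains that $\rho_{lo}$ is infeasible and $\rho_{hi+1}$ is feasible. This holds initially by Theorem 4, and Lemma 11 preserves it. At termination,
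$$\rho_{j_0-2}<\rho^\star\le\rho_{j_0}.\tag{7}$$
Every candidate in line 5 is therefore feasible, whatever the estimates are.

Let $\rho^{\rm opt}$ be optimal. Any two values of $X(\cdot)$ differ by a factor of at most $\Lambda^2$. Comparison with the feasible parameter $1-\Lambda^{-3}$ gives $1-\rho^{\rm opt}\ge\Lambda^{-5}$, so $\rho^{\rm opt}\le\rho_m$.

Let $j\ge j_0$ be the smallest index with $\rho_j\ge\rho^{\rm opt}$. By (7) and minimality, $\rho_{j-2}<\rho^{\rm opt}$. Hence $1-\rho_j\ge(1-\eta)^2(1-\rho^{\rm opt})$, and Lemma 2 gives $\Pi(\rho_j)\ge(1-\eta)^2\mathrm{OPT}$. When the estimates are correct,
$$\Pi(\hat\rho)\ge e^{-6\eta}(1-\eta)^2\,\mathrm{OPT}\ge(1-8\eta)\,\mathrm{OPT}=(1-\varepsilon)\,\mathrm{OPT}.$$
The algorithm runs $O(L)$ tests. The time bounds follow from Lemmas 11 and 13. ∎

**Proof of Proposition 6.** Substitution into (1) gives $\mathcal X(\rho)=k^{1/(\theta-\gamma)}\mathcal X(1)$. Therefore
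$$\Pi(\rho)=(1-k)\,k^{\gamma/(\theta-\gamma)}X(1)^\gamma.$$
This is strictly increasing for $k<\gamma/\theta$ and strictly decreasing for $k>\gamma/\theta$. Since $k(\rho_c)=\gamma/\theta$, Theorem 4 identifies the optimum as $\max\{\rho^\star,\rho_c\}$. By (7) and Lemma 2, the parameter $\max\{\rho_{j_0},\rho_c\}$ is feasible and earns at least $(1-\eta)^2\mathrm{OPT}$.

It remains to run the $O(L)$ tests in total time $O(nL^2)$. One call to Lemma 9 at $\rho=1$, followed by rescaling, supplies all the required profiles. We replace Step 2 of Lemma 11 by a procedure that takes time $O(L)$ per creator.

With $y=\tilde y_i$,
$$R'(x,y)=\frac{(x+y)^{-b}\,p(x)}{(x+(1+\alpha)y)^2},\qquad p(x)=\gamma x^2+(1+\alpha)(1+\gamma)xy+(1+\alpha)y^2.$$
The sign of $R'-c_i'$ is that of $\ln(R'/c_i')$, whose derivative is
$$\frac{p'(x)}{p(x)}-\frac b{x+y}-\frac2{x+(1+\alpha)y}-\frac{\theta-1}x.$$
Over the common denominator, the numerator has degree at most four and is nonzero at $x=0$.

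Bisection with Sturm sequences encloses its roots in $J_i$ in at most four subintervals of length at most $\tau_i/(16\Lambda^2)$. On each remaining subinterval, $\ln(R'/c_i')$ is strictly monotone. Its zero, if there is one, can be enclosed to the same precision by bisection.

Evaluate $R-c_i$ at the endpoints of $J_i$ and at the left endpoints of all enclosing intervals. Since $R'-c_i'\le2\Lambda^2$, the best value is within $\tau_i/8$ of the maximum over $J_i$. This accuracy suffices for Lemma 11. ∎

## C Omitted Proofs from Section 5

**Proof of Theorem 7.** We identify $\rho$ with $k\in[1/4,1]$. Since $\gamma=1$, condition (1) reads $x_i=g_i(k)$, where $g_i=(c_i')^{-1}$. Hence $\Pi=(1-k)\sum_ig_i(k)$.

*Step 1: The instances.* Define
$$g(k)=\begin{cases}4k,&0\le k\le1/2,\\ 1/(1-k),&1/2\le k\le3/4,\\ 16k-8,&k\ge3/4.\end{cases}$$
This function is $C^1$, with $g'\in[4,16]$. It satisfies $(1-k)g(k)\le1$, with equality on $[1/2,3/4]$.

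Let $\varphi(t)=t^2(1-t)^2(1-2t)$ on $[0,1]$, and $\varphi=0$ elsewhere. Then $\varphi$ is $C^1$, $|\varphi'|\le1$, $\int\varphi=0$, and $\varphi(1/4)>1/60$.

Divide $[1/2,3/4]$ into $K$ cells $I_j=(e_j,e_j+w)$, where $w=1/(4K)$. For a matrix $z\in\{-1,0,1\}^{n\times K}$, put
$$g_i(k)=g(k)+w\sum_{j=1}^Kz_{ij}\,\varphi\Big(\frac{k-e_j}w\Big),\qquad c_i(x)=\int_0^xg_i^{-1}.$$
Then $g_i'\in[3,17]$, so $c_i''\in[1/17,1/3]$. The stated values of $\kappa$ and $\Lambda$ are valid.

Qualities above $34$ give negative utility. For $k\ge1/2$, we have $t_\rho\ge2$ and $y_i\ge2(n-1)$, so $t_\rho y_i\ge36$. By (2), every $k\ge1/2$ is feasible.

*Step 2: What a query reveals.* Each $g_i$ maps $I_j$ onto $g(I_j)$. With $k=g_i^{-1}(x)$, we have $c_i'(x)=k$ and $c_i(x)=xk-\int_0^kg_i$. Because $\int\varphi=0$, the answer to a query $(i,x)$ with $x\in g(I_j)$ depends only on $z_{ij}$. Other queries reveal nothing about $z$. We may therefore regard each query as reading one matrix entry.

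Suppose column $j$ has sum $\Sigma>0$ and all other columns have sum zero. Then $\Pi\le n$ outside $I_j$, while evaluation at $e_j+w/4$ gives $\mathrm{OPT}\ge n+\Sigma/(960K)$. If
$$K\le\frac{\Sigma}{1920\,\varepsilon n},\tag{8}$$
then $(1-\varepsilon)\mathrm{OPT}\ge(1-\varepsilon)(1+2\varepsilon)n>n$. Every output with sufficient revenue, feasible or not, must then lie in $I_j$.

*Step 3: Deterministic algorithms.* Take $K=\lfloor1/(3840\varepsilon)\rfloor\ge2$, and run the algorithm on $z=0$. Suppose it reads fewer than $nK/4$ entries. Then at least two columns have fewer than $n/2$ entries read.

Choose such a column whose cell does not contain the output, and change its unread entries to $1$. The execution is unchanged and (8) holds, so the output is wrong. This proves the bound $\Omega(n/\varepsilon)$.

*Step 4: Randomized algorithms.* Set
$$N=2\lfloor n/2\rfloor,\qquad d=\lfloor\sqrt N/3\rfloor\ge1,\qquad K=\lfloor d/(960\varepsilon n)\rfloor.$$
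Assume for now that $K\ge6$, which holds when $\varepsilon\sqrt n$ is small. If $n$ is odd, fix the last row to zero and ignore it.

Under $\mathbb P_0$, the columns are independent uniformly random vectors in $\{-1,1\}^N$ with sum zero. Under $\mathbb P_j$, column $j$ instead has sum $2d$, so (8) holds.

Consider an algorithm making at most $\nu$ queries. Let $E_j$ be the event that it tries to read more than $N/4$ distinct entries of column $j$, or outputs a point of $I_j$. Then
$$\mathbb P_j(E_j)\ge\tfrac23,\qquad\sum_j\mathbb P_0(E_j)\le1+4\nu/N.$$

The event $E_j$ is determined by the random choices of the algorithm, the other columns, and the first $\lfloor N/4\rfloor$ values revealed in column $j$. By exchangeability, these values are draws without replacement.

Fix a history of $t<N/4$ draws. Under $\mathbb P_0$, the next value is $1$ with some probability $p\in[1/3,2/3]$. Under $\mathbb P_j$, this probability is $p+d/(N-t)$. The conditional Kullback–Leibler divergence of the latter law from the former is at most
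$$\frac{(d/(N-t))^2}{p(1-p)}\le\frac{8d^2}{N^2}.$$
By the chain rule, the total divergence is at most $2d^2/N$. By Pinsker's inequality, the total variation distance is at most $d/\sqrt N\le1/3$.

Thus $\mathbb P_0(E_j)\ge1/3$ for every $j$, and
$$\nu\ge\frac N4\Big(\frac K3-1\Big)\ge\frac{NK}{24}=\Omega(\sqrt n/\varepsilon).$$

*Step 5: The linear term.* If $K<6$, then $\sqrt n/\varepsilon=O(n)$. It therefore remains to prove $\nu=\Omega(n)$ for all $\varepsilon\le10^{-4}$.

On the instance $z=0$, we have $\mathrm{OPT}=n$, and every $k>4/5$ earns less than $0.96n$. A correct output thus has $k\le4/5$.

Now give one uniformly random creator $i$ the cost $x^2/(800n)$. The values of $\kappa$ and $\Lambda$ remain valid. For $k\le4/5$, this creator has $x_i\ge100n$, whereas $t_\rho y_i\le11\cdot4.8n$. By (2), all these parameters are infeasible.

The two instances have disjoint sets of correct outputs. So the execution on $z=0$ must query creator $i$ with probability at least $1/3$, which gives $\nu\ge n/3$. ∎

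## D Omitted Proofs from Section 6

**Proof of Proposition 8.** By Lemmas 2 and 3, the function $G(\rho)=\max_i\phi_i(k,y_i)/y_i^\gamma$ is nonincreasing. Since $y_i^\gamma\le T$, it suffices to return a parameter with $G\le\varepsilon$. We construct a test that correctly reports either "$\rho_j$ is infeasible" or "$G(\rho_j)\le\varepsilon$".

Apply Lemma 9 with $\delta=\varepsilon/(50\Lambda^2)$, and search for withholding deviations over all of $[0,\Lambda]$. As in Step 1 of Lemma 11, the rounding errors total at most $3\Lambda\delta\le\varepsilon y_i^\gamma/12$.

Let $h=\sqrt{\varepsilon/(12(1+\alpha))}$. Partition $[0,\Lambda]$ so that the cell starting at $u$ has length $h(u+(1+\alpha)\tilde y_i)$, truncating the last cell. There are $O(h^{-1}\log\Lambda)$ cells. By (4), on such a cell,
$$R''(\cdot,\tilde y_i)\le2M,\qquad M=\frac{\alpha\tilde y_i^\gamma}{(u+(1+\alpha)\tilde y_i)^2}.$$
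Subtracting $M(x-u)^2$ makes the withholding utility concave, and changes it by at most $\alpha h^2\tilde y_i^\gamma\le\varepsilon y_i^\gamma/12$. Bisection finds each concave maximum within $\varepsilon\tilde y_i^\gamma/12$.

We obtain estimates with $|\tilde\phi_i-\phi_i|\le\varepsilon y_i^\gamma/4$, in total time $\tilde O(n/h)$. If some $\tilde\phi_i>\varepsilon\tilde y_i^\gamma/2$, then $\phi_i>0$ and $\rho_j$ is infeasible. Otherwise $G(\rho_j)\le\varepsilon$.

With this test, Algorithm 1 finds $j_0$ such that $\rho_{j_0-2}<\rho^\star$ and $G\le\varepsilon$ on $[\rho_{j_0},1]$. The revenue analysis of Theorem 5 uses only the first inequality, and Lemma 13 does not use $\kappa$. The claim follows. ∎
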